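# A Short Proof of Markov Boundary Discovery with Ridge Regularized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strobl and Visweswaran showed that a linear model fitted with any convex loss and a covariance weighted ridge penalty has its coefficients in every dimension reduction subspace that satisfies the linearity condition. Existing proofs of results of this kind bound the loss and the penalty separately. We observe that the two together form the expectation of one strictly convex loss, so that the theorem follows from a single application of Jensen's inequality. The proof needs no variance decomposition, projection formula or uniqueness argument. We then obtain the Markov boundary guarantee directly from coordinate subspaces, without using the intersection property.

**Keywords:** Markov boundary, ridge regularization, sufficient dimension reduction, Jensen's inequality

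## 1 Introduction

Investigators often use the non-zero coefficients of a linear model to decide which variables deserve an experiment. A natural target for this practice is the Markov boundary of the response $Y$, a minimal subset $\boldsymbol M$ of the explanatory variables $\boldsymbol X$ such that

$$Y \perp\!\!\!\perp \boldsymbol X \mid \boldsymbol M. \tag{E1}$$

A linear model is usually misspecified, however, so it is not obvious that its coefficients vanish outside $\boldsymbol M$.

Strobl and Visweswaran (2015) gave such a guarantee for ridge regularized linear models (RRLMs) whose penalty is weighted by the covariance matrix of $\boldsymbol X$. Their main result, Theorem 3.5.2, allows any convex loss, any number of outputs and a nonlinear relationship between $\boldsymbol X$ and $Y$. It builds on two earlier results. Li and Duan (1989) analyzed unpenalized convex losses by conditioning and applying Jensen's inequality; see also (Cook 1998). Li, Artemiou, and Li (2011) treated the hinge loss with the covariance weighted penalty, and remarked that other convex losses are also allowed.

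The proofs that we know for the penalized problem follow a common plan (Strobl and Visweswaran 2015, Soale and Dong 2022, Lee 2023). They bound the loss by Jensen's inequality and the penalty by the law of total variance. The residual conditional variance is then needed to make the combined bound strict. The first two of these papers also use an explicit projection formula for the conditional mean of $\boldsymbol X$.

In this paper, we move the penalty inside the expectation, where it makes the loss strictly convex. Li and Duan's conditioning step then proves the whole theorem by itself. We also shorten the passage from this theorem to the Markov boundary, and remove one of its assumptions.

## 2 Background

### 2.1 Notation

The random vector $\boldsymbol X \in \mathbb R^p$ has finite second moments and covariance matrix $\Sigma$. We also regard $\boldsymbol X$ as a set of $p$ variables. For a matrix $\beta$ with $p$ rows, $S(\beta)$ denotes its column space, and $\operatorname{supp}(\beta)$ the set of variables whose rows are non-zero. The norm $\|\cdot\|$ is Euclidean.

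### 2.2 Markov Boundary Theory

**Definition 2.2.1: Markov blanket and boundary.** A set $\boldsymbol M \subseteq \boldsymbol X$ satisfying (E1) is a Markov blanket of $Y$. A Markov boundary is a Markov blanket that is minimal under inclusion. ∎

**Definition 2.2.2: Global Markov condition.** Let $\mathbb G$ be a directed graph, possibly cyclic, whose nodes are $Y$ and the variables in $\boldsymbol X$. The global Markov condition holds if every d-separation in $\mathbb G$ implies the corresponding conditional independence. ∎

We need only one fact about d-separation: $\boldsymbol C$ d-separates two sets if every path between them has a non-collider in $\boldsymbol C$. A spouse of $Y$ is another parent of a child of $Y$.

### 2.3 Sufficient Dimension Reduction Theory

**Definition 2.3.1: Dimension reduction subspace.** (Cook 1998) For $\eta \in \mathbb R^{p\times d}$, the space $S(\eta)$ is a dimension reduction subspace (DRS) if $Y \perp\!\!\!\perp \boldsymbol X \mid \eta^T \boldsymbol X$. A DRS contained in every DRS is called central. ∎

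**Definition 2.3.2: Linearity condition.** The space $S(\eta)$ satisfies the linearity condition if $E(\boldsymbol X \mid \eta^T \boldsymbol X)$ is an affine function of $\eta^T \boldsymbol X$. ∎

When $E(\boldsymbol X)=0$, taking expectations shows that this affine function has no constant term.

### 2.4 Jensen's Inequality

We use the standard strict form of Jensen's inequality. We recall its proof to make clear that no further regularity is required.

**Proposition 2.4.1.** Let $\varphi(z,y)$ be real valued, measurable, and strictly convex in $z\in\mathbb R^K$. Let $\boldsymbol Z$ and $\varphi(\boldsymbol Z,Y)$ be integrable, and put $\bar{\boldsymbol Z}=E(\boldsymbol Z\mid \boldsymbol W,Y)$ for some random vector $\boldsymbol W$. If $\mathbb P(\boldsymbol Z\neq\bar{\boldsymbol Z})>0$, then

$$-\infty\le E\,\varphi(\bar{\boldsymbol Z},Y)<E\,\varphi(\boldsymbol Z,Y).$$

**Proof.** Condition on $(\boldsymbol W,Y)$, which fixes $Y$ and $\bar{\boldsymbol Z}$. The function $\varphi(\cdot,Y)$ has a supporting affine function at $\bar{\boldsymbol Z}$ and exceeds it at every other point. Integrating against the regular conditional distribution of $\boldsymbol Z$ gives $\varphi(\bar{\boldsymbol Z},Y)\le E\{\varphi(\boldsymbol Z,Y)\mid \boldsymbol W,Y\}$. This inequality is strict unless that distribution is the point mass at $\bar{\boldsymbol Z}$, so it is strict with positive probability. Its right side is integrable, and taking expectations gives the claim. ∎

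## 3 Theoretical Results

### 3.1 Summary

Let $\lambda>0$, and let $u(z,y)$ be a real valued measurable loss that is convex in $z\in\mathbb R^K$. For $\alpha\in\mathbb R^K$ and $\beta\in\mathbb R^{p\times K}$, define

$$L(\alpha,\beta)=E\{u(\alpha+\beta^T\boldsymbol X,Y)\}+\lambda\operatorname{tr}(\beta^T\Sigma\beta). \tag{E2}$$

As usual, a minimizer is a pair at which $L$ is finite and such that no other pair has a smaller value. We do not require $u$ to be differentiable or bounded below.

Strobl and Visweswaran work with five assumptions:

1. The global Markov condition holds.
2. The linear intersection property holds (see Section 3.4).
3. $\Sigma$ is positive definite.
4. Every DRS satisfies the linearity condition.
5. $(\alpha^*,\beta^*)$ minimizes (E2), and $\beta^*\ne0$.

Section 3.2 proves their main theorem, which needs only Assumption 3 and the linearity condition for the one DRS under consideration. Section 3.3 derives the guarantee on the selected variables without Assumption 2. Section 3.4 recalls why Assumption 2 gives a central DRS and a unique Markov boundary, which completes the list of conclusions in their Section 3.1.

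### 3.2 Ridge Regularized Linear Models and Dimension Reduction

**Theorem 3.2.1.** (Strobl and Visweswaran 2015, Theorem 3.5.2) Suppose that $\Sigma$ is positive definite and that $S(\eta)$ is a DRS satisfying the linearity condition. Then every minimizer $(\alpha^*,\beta^*)$ of (E2) satisfies $S(\beta^*)\subseteq S(\eta)$.

**Proof.** Centering $\boldsymbol X$ only reparametrizes the intercept, so assume $E(\boldsymbol X)=0$. Then $\operatorname{tr}(\beta^T\Sigma\beta)=E\|\beta^T\boldsymbol X\|^2$, and hence

$$L(\alpha^*,\beta)=E\,\varphi(\beta^T\boldsymbol X,Y),\qquad \varphi(z,y)=u(\alpha^*+z,y)+\lambda\|z\|^2, \tag{E3}$$

where $\varphi$ is strictly convex in $z$. Conditional independence and the linearity condition give $E(\boldsymbol X\mid\eta^T\boldsymbol X,Y)=E(\boldsymbol X\mid\eta^T\boldsymbol X)=A\eta^T\boldsymbol X$ for some matrix $A$. Therefore

$$E(\beta^{*T}\boldsymbol X\mid\eta^T\boldsymbol X,Y)=b^T\boldsymbol X,\qquad b=\eta A^T\beta^*.$$

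If $b\ne\beta^*$, then $b^T\boldsymbol X\neq\beta^{*T}\boldsymbol X$ with positive probability, because $\Sigma$ is positive definite. Jensen's inequality (Proposition 2.4.1) then gives $L(\alpha^*,b)<L(\alpha^*,\beta^*)$, a contradiction. Thus $\beta^*=\eta A^T\beta^*$, whose columns lie in $S(\eta)$. ∎

Replacing a linear predictor by its conditional mean is the idea of Li and Duan (1989). The earlier proofs for the penalized problem also recognize the penalty as the variance of the predictor. What we add is (E3), which treats that variance as part of the loss. This device is elementary, but we have not found it used in earlier proofs of the theorem.

### 3.3 Markov Boundary Discovery

A Markov blanket is a DRS spanned by coordinate vectors, so Theorem 3.2.1 applies to variable selection directly.

**Theorem 3.3.1.** Suppose that $\Sigma$ is positive definite and that every DRS contains a DRS satisfying the linearity condition. Let $(\alpha^*,\beta^*)$ minimize (E2). Then:

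(a) $S(\beta^*)$ is contained in every DRS.

(b) $\operatorname{supp}(\beta^*)$ is contained in every Markov blanket, and hence in every Markov boundary, of $Y$.

(c) Under the global Markov condition, every variable in $\operatorname{supp}(\beta^*)$ is a parent, child or spouse of $Y$.

**Proof.** Part (a) is immediate from Theorem 3.2.1. If $\boldsymbol M$ is a Markov blanket, then the coordinate vectors indexed by $\boldsymbol M$ span a DRS. By (a), the rows of $\beta^*$ outside $\boldsymbol M$ vanish, which proves (b).

For (c), it suffices to check the classical fact (Pearl 1988) that the set $\boldsymbol N$ of parents, children and spouses is a Markov blanket. Take a path from $Y$ to a variable in $\boldsymbol X\setminus\boldsymbol N$. The node $V_1$ following $Y$ lies in $\boldsymbol N$, so it is an interior node. If it is a collider, the path begins $Y\to V_1\leftarrow V_2$. The spouse $V_2$ then lies in $\boldsymbol N$, so it is also interior, and it is a non-collider. In either case the path has a non-collider in $\boldsymbol N$. Thus $\boldsymbol N$ d-separates $Y$ from $\boldsymbol X\setminus\boldsymbol N$, and (E1) holds for $\boldsymbol N$. ∎

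The hypothesis on the DRSs holds under Assumption 4. It also holds if a central DRS exists and the linearity condition is assumed for that subspace alone.

### 3.4 The Intersection Property

We use the linear intersection property only in the following form.[^1] Whenever the columns of $(\eta_1,\eta_2,\delta)$ are linearly independent, the vectors $\boldsymbol U=\eta_1^T\boldsymbol X$, $\boldsymbol V=\eta_2^T\boldsymbol X$ and $\boldsymbol W=\delta^T\boldsymbol X$ satisfy

$$Y\perp\!\!\!\perp \boldsymbol U\mid(\boldsymbol V,\boldsymbol W)\ \text{ and }\ Y\perp\!\!\!\perp \boldsymbol V\mid(\boldsymbol U,\boldsymbol W)\ \Longrightarrow\ Y\perp\!\!\!\perp(\boldsymbol U,\boldsymbol V)\mid \boldsymbol W. \tag{E4}$$

Empty blocks are allowed. The next argument is that of Theorem 3.3.2 in (Strobl and Visweswaran 2015), and we include it for completeness.

**Proposition 3.4.1.** If (E4) holds, then a central DRS exists and the Markov boundary of $Y$ is unique.

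**Proof.** Given two DRSs, take a basis $\delta$ of their intersection and extend it to bases $(\eta_1,\delta)$ and $(\eta_2,\delta)$ of the two spaces. The columns of $(\eta_1,\eta_2,\delta)$ are linearly independent, and both premises of (E4) hold. Hence $\mathbb P(Y\mid\boldsymbol X)=\mathbb P(Y\mid\boldsymbol U,\boldsymbol W)=\mathbb P(Y\mid\boldsymbol W)$, so the intersection is a DRS. A DRS of least dimension is therefore contained in every DRS. Applying the same closure property to coordinate subspaces shows that a Markov blanket of least cardinality is contained in every Markov blanket. ∎

Under all five assumptions, we conclude that $S(\beta^*)$ lies in the central DRS and that $\operatorname{supp}(\beta^*)$ is a nonempty subset of the unique Markov boundary. That boundary in turn lies among the parents, children and spouses of $Y$.

[^1]: Definition 3.3.1 of (Strobl and Visweswaran 2015) asks for the analogous implication for arbitrary linear combinations of $(Y;\boldsymbol X)$, so it implies (E4). Some restriction is needed. If the same combination may be repeated, the implication turns the trivial relation $X_1\perp\!\!\!\perp X_1\mid X_1$ into $X_1\perp\!\!\!\perp X_1$, which forces $X_1$ to be constant.

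## 4 Toy Examples

Both examples use $K=1$ and the squared error loss.

The first shows that Theorem 3.3.1 is informative when the intersection property fails. Let $\boldsymbol X$ be uniform on the unit sphere in $\mathbb R^3$, and let

$$Y=X_3+X_1^2=X_3+1-X_2^2-X_3^2 .$$

Spherical symmetry gives the linearity condition for every subspace. The sets $\{X_1,X_3\}$ and $\{X_2,X_3\}$ determine $Y$, while $\{X_1,X_2\}$ and $\{X_3\}$ do not. The first two sets are thus the Markov boundaries. The minimizing coefficient vector is

$$\beta^*=(1+\lambda)^{-1}\Sigma^{-1}\operatorname{cov}(\boldsymbol X,Y)=(1+\lambda)^{-1}(0,0,1)^T,$$

which selects exactly their intersection.

The second shows that the covariance weighting behind (E3) cannot be dropped. Let $(X_1,X_2)$ be Gaussian with unit variances and correlation $\rho$, where $0<|\rho|<1$. Let $Y=X_1+\varepsilon$ with independent standard normal noise, so that the Markov boundary is $\{X_1\}$. The ordinary penalty $\lambda\|\beta\|^2$ gives the familiar ridge solution $(\Sigma+\lambda I)^{-1}(1,\rho)^T$. Its coefficient on $X_2$ is $\lambda\rho/\{(1+\lambda)^2-\rho^2\}$, which is non-zero for every $\lambda>0$.

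## 5 Discussion

At its optimal intercept, a covariance weighted RRLM on centered variables is an unpenalized linear model with a strictly convex loss. This observation proves the theorem of Strobl and Visweswaran in full. The earlier proofs are not long, and the gain lies in the number of ingredients. One inequality replaces the separate bounds on the loss and the penalty, and it also supplies the strictness. The matrix $A$ never has to be computed.

Strobl and Visweswaran conjectured that, without the intersection property, the selected variables lie in the union of all Markov boundaries. Theorem 3.3.1 shows that, as long as their linearity assumption is kept, the selected variables lie even in the intersection.

The other limitations of the original result remain. The guarantee concerns the population objective, relies on the linearity condition, and may identify only part of a Markov boundary.
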